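# A Short Proof of Ultimate Boundedness for Adaptive-Robust Control with Unknown Input Delay under an Integral Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy and Kar stated that their Adaptive Robust Outer Loop Control (AROLC) makes the tracking error of an uncertain Euler-Lagrange system uniformly ultimately bounded (UUB) when the unknown input delay stays below an explicit limit. Their argument assumes bounded uncertainty, a Razumikhin inequality and an integral bound along the trajectory, and it runs through six cases. We prove the theorem for the same delay limit without cases and without the Razumikhin assumption. The integral bound, taken over the maximal delay or any window of length bounded below, forces the switching gain to be bounded. The switching term is then a bounded input to a stable linear delay system. One elementary comparison lemma gives both facts. An example with a measurable time-varying delay shows that the theorem is false if the integral bound is omitted.

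**Index Terms:** Adaptive-robust control, Euler-Lagrange systems, Halanay inequality, input delay, ultimate boundedness.

## I. Introduction

### A. Background and Motivation

A switching control that arrives late can push the error in the wrong direction. If its gain also depends on the error, then bounds on the gain and on the error depend on each other. Han, Fridman and Spurgeon [5] discuss this difficulty for sliding mode control.

Roy and Kar [1] proposed AROLC for Euler-Lagrange systems whose input delay is unknown and varies arbitrarily. Their Theorem 1 gives the admissible delay, and their Theorem 2, the main result, asserts UUB. The proof adds the squared gain error to a quadratic Lyapunov function. It then treats each of the three branches of the adaptive law with each of the two branches of the switching law. The six resulting radii contain the current gain or the increment of the switching term, and neither is shown to be bounded.

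We know of no other proof of this theorem. The closest related work concerns variants of the controller. In [2], a linear error system with constant delay and bounded forcing is treated by a four-term Lyapunov-Krasovskii functional, and the adaptive loop is again analysed by cases. The later paper [3] has a separate step on boundedness of the gain, but keeps the gain in its Lyapunov functional. A Razumikhin analysis of a robust controller with varying input delay appears in [4].

The tools used below are classical. The comparison lemma is Halanay's inequality [6] with constant forcing (see [7]). Its derivative-free form is a contraction lemma of the kind used by Mazenc and Malisoff [8]. The link between Razumikhin conditions and input-to-state estimates is due to Teel [9]. Writing the delay error as an integral and completing squares is standard [10], and we use the same weights as [1].

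### B. Contribution

(i) We observe that the integral bound [1, (24)] is a contraction inequality for the switching gain. The gain can therefore be removed from the Lyapunov function, and the six cases disappear.

(ii) Assuming bounded uncertainty and that integral bound, over windows of length bounded below, we prove UUB on the whole delay range of [1], endpoint included. The ultimate bound is an explicit constant. If the window is allowed to shrink to zero, we recover the conditional conclusion of [1] under the hypotheses used there, also without cases (Remark 2).

(iii) We show that the integral bound cannot be omitted when all measurable delays in the range are allowed.

### C. Notations

The delay $h(t)$ is measurable, and $0\le h(t)\le H$ for a constant $H>0$. We write
$$x_h(t)=x(t-h(t)),\qquad \bar x(t)=\max_{t-2H\le \xi\le t}x(\xi),$$
the latter for continuous scalar $x$. The Euclidean norm and its induced matrix norm are $\|\cdot\|$. For $P>0$, we put $|v|_P^2=v^TPv$, and $\lambda_{\min}(P)$ is the least eigenvalue.

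### D. Organization

Section II recalls the controller and contains the whole proof. Section III gives the example, which the proof does not use. Section IV concludes.

## II. Controller and Its Analysis

### A. Problem Formulation and Objective Definition

The plant is
$$M(q)\ddot q+N(q,\dot q)=\tau(t-h(t)),\qquad q\in\mathbb R^n, \tag{1}$$
with $q$ and $\dot q$ measured. For a reference $q^d$, put $e_1=q^d-q$ and $e=[e_1^T\ \ \dot e_1^T]^T$.

The objective is to prove that $e$ is UUB with some ultimate bound $b$. This means that for every $R$ there are $R'$ and $T$, independent of the initial time $t_0$ and of the delay function, such that initial histories of size at most $R$ give $\|e(t)\|\le R'$ for $t\ge t_0$ and $\|e(t)\|\le b$ for $t\ge t_0+T$.

### B. Adaptive Robust Outer Loop Controller

Let
$$A_1=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad B_1=\begin{bmatrix}0&0\\-K_1&-K_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},$$
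where $K_1,K_2>0$ make $A=A_1+B_1$ Hurwitz. Choose $Q>0$, let $P>0$ solve $A^TP+PA=-Q$, and put $s=B^TPe$. With nominal models $\hat M,\hat N$ and constants $\alpha,\epsilon,\gamma>0$, the controller of [1] is
$$\tau=\hat Mu+\hat N,\qquad u=\ddot q^d+K_2\dot e_1+K_1e_1+\Delta u, \tag{2}$$
$$\Delta u=\alpha\hat c\,\frac{s}{\max(\|s\|,\epsilon)}, \tag{3}$$
$$\dot{\hat c}=\begin{cases}\|s\|,&\hat c>\gamma,\ s^T\dot s>0,\\ -\|s\|,&\hat c>\gamma,\ s^T\dot s\le0,\\ \gamma,&\hat c\le\gamma,\end{cases}\qquad \hat c(t_0)>0. \tag{4}$$
Substitution in (1) gives
$$\dot e=A_1e+B_1e_h+Bw,\qquad w=\sigma-\Delta u_h, \tag{5}$$
where $\sigma=(I-M^{-1}\hat M_h)u_h+M^{-1}(N-\hat N_h)+\ddot q^d-\ddot q^d_h$ collects the uncertainty.

Fix $r>1$ and $\beta>0$, and define
$$G=A_1P^{-1}A_1^T+B_1P^{-1}B_1^T+P^{-1},\qquad E=\beta PB_1GB_1^TP+\frac{2r}{\beta}P. \tag{6}$$
The delay condition of [1], with equality now allowed, is
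$$H\le \frac{\lambda_{\min}(Q)}{\|E\|}. \tag{7}$$

#### 1) Stability Analysis of AROLC

We consider any solution $(e,\hat c)$ that is continuous on $[t_0-H,\infty)$ and locally absolutely continuous on $[t_0,\infty)$. Differential relations hold almost everywhere, and (4) may be read in Filippov's sense.

**Assumption 1.** $\|\sigma\|\le c$ for a constant $c$, which the controller need not know.

**Assumption 2.** There are constants $\Gamma,\ell_0>0$ such that, for each $t\ge t_0+H$, some $\ell\in[\ell_0,H]$ satisfies
$$\frac1{2\beta}\int_{t-\ell}^{t}\Big[\varphi(\xi)+\varphi(\xi-\ell)+|Bw(\xi)|_P^2\Big]d\xi\le\Gamma, \tag{8}$$
where $\varphi(\xi)=r(\hat c(t)-c)^2-(\hat c(\xi)-c)^2$.

Both assumptions come from [1]. The first is Assumption 4 there. The second is inequality (24) there, without its absolute value. That inequality is imposed over the "stipulated time delay" inside the proof of [1, Theorem 1], and its constant $\Gamma$ enters all six radii. We allow $\ell$ to be the stipulated maximum $H$, a positive constant delay, or a varying delay bounded away from zero. Remark 2 treats windows that shrink to zero.

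Theorems 1 and 2 below do not use the two further hypotheses of [1], namely $\alpha>1$ and the Razumikhin inequality
$$V(\xi)<rV(t)\quad (t-2H\le\xi\le t),\qquad V=\tfrac12e^TPe+\tfrac12(\hat c-c)^2. \tag{9}$$

From (3) and (4) they need only $\|\Delta u\|\le\alpha|\hat c|$ and $|\dot{\hat c}|\le\gamma+\|s\|$. Under Assumption 1, these bounds show that the closed loop has linear growth. Gronwall's inequality therefore gives
$$1+Z(t)\le(1+Z(t_0))\exp(C(t-t_0)),\qquad Z(t)=\max_{[t_0-H,\,t]}(\|e\|+|\hat c|), \tag{10}$$
where $C$ depends only on $c$ and the design parameters.

**Lemma 1** (Halanay). *Let $\rho>1$ and $\eta,d\ge0$. Let $x\ge0$ be continuous on $[t_1-2H,\infty)$ and locally absolutely continuous on $[t_1,\infty)$, with*
$$\eta\dot x+\rho x\le\bar x+d\qquad\text{for almost all } t\ge t_1.$$
*If $\mu>0$ is the root of $\eta\mu+\exp(2H\mu)=\rho$, then*
$$x(t)\le\bar x(t_1)\exp(-\mu(t-t_1))+\frac d{\rho-1}\qquad(t\ge t_1).$$

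*Proof.* Take $K>\bar x(t_1)$ and $y(t)=K\exp(-\mu(t-t_1))+d/(\rho-1)$. Then $y$ is strictly decreasing, and $\eta\dot y+\rho y=\bar y+d$ by the choice of $\mu$. The function $g=y-x$ is positive on $[t_1-2H,t_1]$.

Suppose that $g$ has a first zero $t^*$. On $[t_1,t^*]$ we have $\bar x(t)<y(t-2H)=\bar y(t)$. By compactness, $\eta\dot g+\rho g\ge\bar y-\bar x\ge\delta$ there for some $\delta>0$. Just before $t^*$ we have $\rho g<\delta$, so $\eta\dot g>0$ almost everywhere. This is impossible, since $g$ falls to zero at $t^*$. Hence $x<y$ throughout, and we let $K\downarrow\bar x(t_1)$. ∎

**Theorem 1.** *Let (7) hold and put $W=e^TPe$. Suppose that, for $t\ge t_1-H$, the function $e$ solves $\dot e=A_1e+B_1e_h+Bw$ with an arbitrary measurable input satisfying $|Bw|_P\le\omega$. Then, for $t\ge t_1$,*
$$W(t)\le\bar W(t_1)\exp(-\mu(t-t_1))+\kappa\omega^2,\qquad \kappa=\frac1{r-1}+\frac{\beta^2}{H^2(r-1)^2}, \tag{11}$$
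*where $\mu>0$ depends only on $r,\beta,H$.*

*Proof.* Fix $t\ge t_1$ and put $z=B_1^TPe(t)$. Since $\dot e=Ae-B_1(e-e_h)+Bw$,
$$\dot W=-e^TQe+2s^Tw-\int_{t-h(t)}^t2z^T\dot e(\xi)\,d\xi.$$
Expanding $|\beta P^{-1}X^Tz+v|_P^2\ge0$ gives $-2z^TXv\le\beta z^TXP^{-1}X^Tz+|v|_P^2/\beta$. Apply this to the three terms of $\dot e(\xi)$, with $X=A_1,B_1,I$:
$$-2z^T\dot e(\xi)\le\beta z^TGz+\frac1\beta\Big[W(\xi)+W_h(\xi)+|Bw(\xi)|_P^2\Big].$$
The right side is nonnegative, so we may integrate it over $[t-\ell,t]$ for any $\ell\in[h(t),H]$. By (6), $\beta z^TGz=e^TEe-2rW/\beta$ at time $t$. Hence
$$\dot W\le-e^T(Q-\ell E)e+2s^Tw+\frac1\beta\int_{t-\ell}^t\Big[W(\xi)+W_h(\xi)-2rW(t)+|Bw(\xi)|_P^2\Big]d\xi. \tag{12}$$

Take $\ell=H$ and multiply by $\eta=\beta/(2H)$. Condition (7) gives $Q-HE\ge0$, and Cauchy-Schwarz gives $s^Tw\le\omega\sqrt W$. Thus
$$\eta\dot W+rW\le\bar W+\frac{\omega^2}2+2\eta\omega\sqrt W\le\bar W+\frac{r-1}2W+\Big(\frac12+\frac{2\eta^2}{r-1}\Big)\omega^2.$$
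Lemma 1 with $\rho=(r+1)/2$ gives (11). ∎

**Theorem 2.** *Under (7) and Assumptions 1 and 2, the closed loop (1)–(4) is UUB. Every number larger than $\varpi$ is an ultimate bound for $\|e\|$, and every number larger than $c_*$ is one for $|\hat c|$, where*
$$c_*=c+\sqrt{\frac{\beta\Gamma}{(r-1)\ell_0}},\qquad \varpi=(c+\alpha c_*)\sqrt{\frac{\kappa\|B^TPB\|}{\lambda_{\min}(P)}}. \tag{13}$$

*Proof.* Let $Z(t_0)\le R$, fix $\delta>0$, and put $x=(\hat c-c)^2$. Each $\varphi$ term in (8) is at least $rx(t)-\bar x(t)$, and the third term is nonnegative. Therefore
$$rx\le\bar x+\beta\Gamma/\ell_0\qquad(t\ge t_0+H).$$
Apply Lemma 1 with $\eta=0$ and $\rho=r$, using (10) to bound $\bar x(t_0+H)$. We obtain a time $T=T(R,\delta)$ such that $|\hat c|\le c_*+\delta$ for $t\ge t_0+T$.

Put $t_1=t_0+T+2H$. Up to time $t_1$, (10) bounds the solution in terms of $R$ and $\delta$. For $t\ge t_1-H$ we have $\|w\|\le c+\alpha(c_*+\delta)$, so Theorem 1 yields
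$$\lambda_{\min}(P)\|e(t)\|^2\le\bar W(t_1)\exp(-\mu(t-t_1))+\kappa\|B^TPB\|\big(c+\alpha(c_*+\delta)\big)^2$$
for $t\ge t_1$. Since $\delta$ is arbitrary, the theorem follows. ∎

**Remark 1.** Conversely, if Assumption 1 holds and $\hat c$ is bounded, then (8) holds with $\ell=H$ and some $\Gamma$. Along a given solution, Assumption 2 is thus equivalent to boundedness of the gain. Here, as in [1], it is a condition on the trajectory.

**Remark 2** (shrinking windows). One could also read [1, (24)] with the instantaneous delay, that is, as (8) with $\ell=h(t)$ and middle term $\varphi(\xi-h(\xi))$. If $\inf h>0$, the proof of Theorem 2 is unchanged. If $\inf h=0$, its first step is unavailable, but the conclusion reached in [1] follows directly from (12).

Indeed, assume (9), as [1] does. It says that $W(\xi)-rW(t)<\varphi(\xi)$, so the last term of (12) is at most $2\Gamma$. With $\Psi=Q-h(t)E$ and $\Theta=\Delta u-\Delta u_h$, we have $w=\sigma+\Theta-\Delta u$, and hence
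$$\tfrac12\dot W\le-\tfrac12\lambda_{\min}(\Psi)\|e\|^2+\Gamma+(c+\|\Theta\|)\|s\|-\frac{\alpha\hat c\,\|s\|^2}{\max(\|s\|,\epsilon)}. \tag{14}$$
The last term is nonpositive, because (4) keeps $\hat c$ positive. The radii of [1] stay bounded only if $\Theta$ is bounded and $\lambda_{\min}(\Psi)$ is bounded away from zero; see [1, (29)]. Under these two conditions, (14) gives $\dot W\le-a_1W+a_2$ with positive constants $a_1,a_2$. Together with (10), this proves UUB. For this reading, boundedness of $\Theta$ remains a premise, as it does in [1].

***Comparison with the existing results:***

- The six cases of [1] arise from adding the derivative of $\frac12(\hat c-c)^2$ to (14) and splitting at $\|s\|=\epsilon$. Our proof never differentiates this term. It also needs no functional of the kind used in [2], [3].
- Theorem 2 drops (9) and $\alpha>1$, and it applies to any adaptive law of linear growth under the same two assumptions.
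- The bound (13) contains no time-dependent signal. It is conservative, and we do not claim that it is numerically smaller than the radii of [1]. The damping effect of $\alpha$ noted there is the last term of (14).

## III. Application: The Double Integrator

Take $n=1$, $M=\hat M=1$, $N=\hat N=0$ and $q^d=0$. Then $\sigma=0$, and the plant reads $\ddot e_1=-u_h$. For the design values of [1], namely $K_1=K_2=Q=I$, $\beta=1$ and $r=1.1$, we get
$$P=\begin{bmatrix}1.5&0.5\\0.5&1\end{bmatrix},\qquad E=\begin{bmatrix}4.2&2.9\\2.9&5.8\end{bmatrix}.$$
The limit (7) is $1/(5+\sqrt{9.05})$ seconds, which agrees with the 125 ms reported there.

In [1], the constant $\Gamma$ is motivated by square integrability over a delay window. Integrability on each window does not provide a constant independent of time. The next result shows that the uniform bound is a hypothesis that cannot be omitted.

**Proposition 1.** *For this plant and any $H,K_1,K_2,\alpha,\epsilon,\gamma>0$, $Q>0$ and $r>1$, there are a measurable delay with values in $[H/2,H]$ and a solution of (1)–(4) that satisfies Assumption 1 and (9), but for which $e$ is unbounded.*

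*Proof.* We prescribe the motion and then choose the delay that produces it.

Put $L=H/2$. Let $\psi$ be the $L$-periodic piecewise linear function with values $0,1,0,-1,0$ at $0,L/3,L/2,5L/6,L$. Define
$$s(t)=k\psi(t)\qquad\text{on }[kL,(k+1)L],\quad k=0,1,2,\dots$$
Let $e_1$ solve $P_{22}\dot e_1+P_{12}e_1=s$ with $e_1(0)=0$, so that $s=B^TPe$. Here $P_{22}>0$, and the Lyapunov equation gives $P_{12}=Q_{11}/(2K_1)>0$. Since $s$ and $\dot s$ are $O(t)$, so are $e_1$, $\dot e_1$ and $\ddot e_1$. At corners we use right derivatives.

Define $\hat c$ by (4) with $\hat c(0)=2\gamma$. In each half of period $k$, $|s|$ rises from $0$ to $k$ in time $L/3$ and returns in time $L/6$. So $\hat c$ first gains $kL/6$ and then loses $kL/12$. It stays above $\gamma$, and summation gives
$$\hat c(t)=\frac{t^2}{12L}+O(t).$$

Define the continuous function $u$ by (2) and (3). The interval $[t-H,t-H/2]$ contains a point where $\psi=1$ and a point where $\psi=-1$. For large $t$ we have $|s|\ge\epsilon$ at these points, so $u$ takes the values $\pm\alpha t^2/(12L)+O(t)$ there. Since $\ddot e_1(t)=O(t)$, the intermediate value theorem gives some $h\in[H/2,H]$ with
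$$u(t-h)=-\ddot e_1(t).$$
Let $h(t)$ be the least such value. It is lower semicontinuous between corners, hence measurable. For large $t_0$, the functions $q=-e_1$ and $\hat c$ therefore solve (1)–(4) on $[t_0,\infty)$, with their earlier values as the initial history.

The error is unbounded because $s$ is. Finally, $V(t)\sim t^4/(288L^2)$, so $V(\xi)/V(t)\to1$ uniformly for $\xi\in[t-2H,t]$. Thus (9) holds once $t_0$ is large enough. ∎

The delay constructed here need not be continuous. The example makes no claim about constant or slowly varying delays.

## IV. Conclusion

With bounded uncertainty and the integral bound of [1] over windows of length bounded below, ultimate boundedness of AROLC on the original delay range follows from two uses of one comparison lemma. The first bounds the switching gain, and the second bounds the tracking error. Without the integral bound, a measurable delay of arbitrarily small size can make the error unbounded, even for an exactly known double integrator.

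## References

[1] S. Roy and I. N. Kar, "Adaptive-robust control of a class of nonlinear systems with unknown input delay," arXiv:1509.06542, 2015.

[2] S. Roy and I. N. Kar, "Adaptive-robust control of a class of uncertain nonlinear systems utilizing time-delayed input and position feedback," arXiv:1509.07314, 2015.

[3] S. Roy, I. N. Kar, J. Lee, N. Tsagarakis and D. G. Caldwell, "Artificial delay based ARC of a class of uncertain EL systems with only position feedback," arXiv:1711.01246, 2017.

[4] S. Roy and I. N. Kar, "Robust control of uncertain Euler-Lagrange systems with time-varying input delay," *Proc. Advances in Robotics*, 2017, doi:10.1145/3132446.3134880.

[5] X. Han, E. Fridman and S. K. Spurgeon, "Sliding mode control in the presence of input delay: A singular perturbation approach," *Automatica*, vol. 48, 2012.

[6] A. Halanay, *Differential Equations: Stability, Oscillations, Time Lags*. Academic Press, 1966.

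[7] I. Győri and L. Horváth, "Sharp estimation for the solutions of inhomogeneous delay differential and Halanay-type inequalities," *Electron. J. Qual. Theory Differ. Equ.*, no. 54, pp. 1–18, 2018.

[8] F. Mazenc and M. Malisoff, "Trajectory based approach for the stability analysis of nonlinear systems with time delays," *IEEE Trans. Automatic Control*, vol. 60, pp. 1716–1721, 2015.

[9] A. R. Teel, "Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem," *IEEE Trans. Automatic Control*, vol. 43, pp. 960–964, 1998.

[10] K. Gu, V. L. Kharitonov and J. Chen, *Stability of Time-Delay Systems*. Birkhäuser, 2003.
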